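# The Uniqueness Threshold of Optimal Contraction Grows as the Square Root of the Number of Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal Contraction, proposed by Valdes (2024), calibrates a recurrent neural network by iterating the first order conditions of a regularized least squares problem. Its main theorem asserts uniqueness and convergence when the regularization constant $\theta_W$ exceeds a certain bound. With $m$ neurons and unit output weights, that bound is of order at least $m^2$.

We determine the true threshold. When the regressors include a constant, $\theta_W\ge C\sqrt m$ makes the same iteration converge geometrically from every starting point. For identical neurons we also find the exact constant $\tau$, for any such data set and all but countably many ridge parameters. As $m$ grows, the optimum is unique above $\tau\sqrt m$, and there are at least $m$ optima below it.

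We also give an explicit condition for arbitrary networks, including constrained ones, which lowers the dependence on the sample size from $n^4$ to $n^2$. Our conditions involve the curvature of the activation function. A counterexample shows that the earlier theorem, which omits it, is false as stated.

## 1. Introduction

Recurrent neural networks (RNNs) can be used for prediction by letting their neurons settle at an equilibrium. Such models are also called deep equilibrium or implicit networks (Bai et al., 2019; El Ghaoui et al., 2019). For given weights, contraction theory provides sharp conditions for their stability (Gokhale et al., 2026).

Choosing the weights is harder, because the loss is not convex. Global convergence is known for linear implicit layers (Kawaguchi, 2021), for over-parameterized networks that interpolate the data (Gao et al., 2021; Ling et al., 2022), and for interpolation under supplied certificates (Borisevich, 2026). These results do not give uniqueness of the weights. Contractions built on first order conditions do. They have been used for polynomial networks with nonnegative weights (Gautier et al., 2016) and in optimal control (Smith & Bullo, 2022).

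The closest work is Valdes (2024), from which we take the model, the penalty and the iteration. Theorem 1 there gives a condition on a regularization constant $\theta_W$, and leaves open how much regularization is needed. We improve it in three steps.

1. Theorem 1 below gives an explicit condition of order $n^2$ in the sample size, in place of $n^4$.
2. Theorem 2 gives a condition of order $\sqrt m$ in the number of neurons, in place of $m^2$.
3. Theorem 3 shows that $\sqrt m$ is the right order and identifies the constant.

Related transitions are known in other models. Ziyin and Ueda (2022) study them in deep linear networks. Biehl et al. (1998) use statistical mechanics to describe the breaking of permutation symmetry on random data. Eshima and Yamada (2026) give a width-dependent condition under which zero is the only minimizer of a two-layer ReLU network. Our proof of global optimality borrows the idea of expanding the loss with the help of the adjoint variable (Ahmad Ali et al., 2015).

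Section 2 presents the model and the theorems. Section 3 adds linear constraints, Section 4 computes the threshold in an example, and Section 5 concludes. The lemmas are proved in the appendix.

## 2. Recurrent neural networks as contractions

### 2.1 The network in the activation domain

There are $n$ observations, $d$ regressors and $m$ neurons. Given $X\in\mathbb R^{n\times d}$, weights $V,W$ and a fixed bias $b$, the activations $U\in\mathbb R^{n\times m}$ solve

$$U=XV+\mathbf 1b'+F(U)W,\qquad F(U)_{ij}=f_j(U_{ij}).\tag{1}$$

A prime denotes transposition, a dot differentiation, and $\circ$ the Hadamard product. The vectors of ones in $\mathbb R^n$ and $\mathbb R^m$ are $\mathbf 1$ and $\mathbf 1_m$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the operator norm and $\|\cdot\|_{\max}$ for the largest absolute entry. A matrix with $n$ rows splits into its column means and its centred part: $H=\mathbf 1\bar H'+\tilde H$.

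Throughout, we assume

$$0\le\dot f_j\le1,\qquad|\dot f_j(u)-\dot f_j(v)|\le L|u-v|.$$

This covers the softplus, logistic and hyperbolic tangent functions. If $\|W\|<1$, equation (1) has one solution, which is continuously differentiable in the weights.

### 2.2 Statistical Model

Fix $Y\in\mathbb R^n$, output weights $\beta\ne0$, a ridge parameter $\theta_V>0$, and $\theta=\theta_W>1$. Over all $V$ and all $\|W\|\le1/\theta$ we minimize

$$J(V,W)=\tfrac12\|Y-U\beta\|^2+R(W)+\tfrac{\theta_V}2\|V\|^2,\qquad R(W)=\frac{1-\sqrt{1-\theta^2\|W\|^2}}{\theta}.\tag{2}$$

The penalty $R$ is $\theta$-strongly convex, and $\frac\theta2\|W\|^2\le R(W)\le\|W\|$.

Valdes (2024) prints $R$ with an extra factor $1/2$, but the first order conditions and the iteration in that paper are those of (2). Twice the printed loss is (2) with $\sqrt2Y,\sqrt2\beta,2\theta_V$ in place of $Y,\beta,\theta_V$.

We use the abbreviations

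$$Q=XX'/\theta_V,\quad q=\|Q\|_2,\quad B=\|\beta\|,\quad r=Y-(b'\beta)\mathbf 1,\quad\rho=\|r\|,$$

and $f(b)$ for the vector with entries $f_j(b_j)$. We assume $\rho>0$, since otherwise zero weights are the only optimum.

### 2.3 First order conditions

A minimizer exists because $J$ is continuous and coercive. It has $\|W\|<1/\theta$ because $R$ has infinite slope at the boundary. With a multiplier $\mu$ for (1), the stationary points of $J$ correspond to the solutions of

$$U=Q\mu+\mathbf 1b'+F(U)W,\qquad\mu=(Y-U\beta)\beta'+\dot F(U)\circ(\mu W'),\tag{3}$$

where

$$V=\frac{X'\mu}{\theta_V},\qquad W=\Psi(F(U)'\mu),\qquad\Psi(G)=(\nabla R)^{-1}(G)=\frac{G}{\theta\sqrt{1+\|G\|^2}}.$$

The derivative of $\Psi$ is symmetric, with eigenvalues between $\theta^{-1}(1+\|G\|^2)^{-3/2}$ and $\theta^{-1}$.

Given a state $(U,\mu)$, set $W=\Psi(F(U)'\mu)$ and solve the linear system

$$U^+=Q\mu^++\mathbf 1b'+F(U)W,\qquad\mu^+=(Y-U^+\beta)\beta'+\dot F(U)\circ(\mu W').$$

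The iteration of Valdes (2024) is

$$(U_{k+1},\mu_{k+1})=(1-\delta)(U_k,\mu_k)+\delta(U_k^+,\mu_k^+).\tag{4}$$

We say that it *converges globally* if (3) has exactly one solution and, from every starting point, the distance to that solution is $O((1-\delta/2)^k)$. The optimal weights are then unique.

### 2.4 Existence, Uniqueness and the Threshold

Theorem 1 of Valdes (2024), with the suprema given by its Lemma 3, asserts uniqueness and convergence when $\theta>\Theta$, where

$$\Theta=\operatorname{cond}(I+\beta\beta'\otimes Q)\,\frac{1+B^2+q}{B^2q}\,(1+s_\mu^2+s_F^2),$$

$$s_\mu=\tfrac{\theta}{\theta-1}B\rho,\qquad s_F=\tfrac{\theta}{\theta-1}\big(qs_\mu+\|\mathbf 1b'\|+\|F(0)\|\big).$$

The constant $L$ is absent because Lemma 4.1 of that paper discards the difference $\dot F(U_1)-\dot F(U_2)$. The omission cannot be repaired.

**Proposition 1:**
Take $m=1$, $\beta=\theta_V=1$, $b=0$, $X=(1,-1)'$, $Y=(20,20)'$ and $f(u)=1+\theta^{-1}\log(1+\exp(\theta u))$. For every $\theta\ge10$ the optimal weights are not unique, although $\Theta<40000$.

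Demonstration:
We have $s_\mu<32$, $s_F<72$ and $\Theta=6(1+s_\mu^2+s_F^2)$. Since $J$ is even in $V$, a unique minimizer would have the form $(0,w)$. Both entries of $U$ would equal a number $u=wf(u)$. Hence $\theta|u|\le\theta f(0)/(\theta-1)<1.2$, and $\ddot f(u)>\theta/6$.

By (3), both multipliers equal $\mu_0=(20-u)/(1-w\dot f(u))>0$, and $w=\Psi(2f(u)\mu_0)$. This gives successively $w>0$, $\mu_0\ge19$ and $w\ge1/(\sqrt2\theta)$. Thus $\mu_0w\ddot f(u)>2$, and

$$\frac{\partial^2J}{\partial V^2}=1+\frac{2\,(1-\mu_0w\ddot f(u))}{(1-w\dot f(u))^2}<0,$$

a contradiction. QED.

Our first theorem applies to every network and every step size.

**Theorem 1:**
Put

$$\kappa=1+B^2q,\quad\ell=L/B,\quad\phi=B\|F(\mathbf 1b')\|,\quad\rho_1=\rho+\phi/\theta,\quad\psi=\phi+\rho_1.$$

If

$$\theta\ \ge\ 8\sqrt\kappa+8\kappa\ell\rho_1+48\psi^2+32\kappa\rho_1\psi\min\{1,\ell\rho_1\},\tag{5}$$

then (4) converges globally for every $\delta\in(0,1]$.

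Demonstration:
We use the rescaling and the coordinates $Z,T,N,P$ of Lemma 2. Along the iteration, write $\|H\|_{\lim}=\limsup_k\|H_k\|$.

1) Let $h=\sqrt\kappa\|N\|+\|P\|$. By (A2), (A3) and $\theta\ge8\sqrt\kappa$,

$$h^+\le\frac{(1+\sqrt\kappa)(\rho+h)+\phi}{\theta}\le\frac{\rho+h}4+\frac\phi\theta.$$

So the iterates are bounded and $\rho+\limsup h_k\le\frac43\rho_1$. In particular, $\|\mu\|_{\lim}$ and $\rho+\|P\|_{\lim}$ are at most $\frac43\rho_1$.

2) By (A2), (A3) and Lemma 3,

$$\|QN\|_{\lim}\le\frac{1+\frac43\kappa\ell\rho_1}{\theta}\Big(\tfrac43\rho_1+\|QN\|_{\lim}\Big).$$

The fraction is at most $1/6$, so $\|QN\|_{\lim}\le\frac4{15}\rho_1$. Therefore $\|\mu\|,\|T\|,\|Z\|\le2\rho_1$ for all large $k$. These bounds also hold at any fixed point, since it generates a constant sequence.

3) A fixed point exists by Section 2.3. Let $\Delta$ denote the difference between a late iterate and that fixed point, and put

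$$D=\|\Delta N\|+\|Q\Delta N\|+\|\Delta P\|.$$

By Lemma 2, $D$ bounds $\|\Delta\mu\|$, $\|\Delta T\|$ and $\|\Delta Z\|$. Since $\|F\|\le\phi+2\rho_1$,

$$\theta\|\Delta W\|\le4\psi D,\qquad\theta\|\Delta P^+\|\le(1+8\psi^2)D,$$

$$\theta\|\Delta(\mu W')\|,\ \theta\|\Delta(TW')\|\le(1+8\rho_1\psi)D.$$

With $\nu=\min\{1,\ell\rho_1\}$, (A4) now gives

$$\begin{aligned}\theta D^+&\le\big[2\kappa\ell\rho_1+(2+2\kappa\nu)(1+8\rho_1\psi)+1+8\psi^2\big]D\\&\le\big[3+4\kappa\ell\rho_1+24\psi^2+16\kappa\nu\rho_1\psi\big]D\le\tfrac\theta2D.\end{aligned}$$

Hence $D_{k+1}\le(1-\delta/2)D_k$ for large $k$. Every sequence converges to the chosen fixed point, so there is no other. QED.

For $m\ge2$ and $L\le1$, condition (5) is never more demanding than $\theta>\Theta$ by more than a universal factor (Lemma 6). For large problems it is much weaker. With a fixed network, $q$ of order $n$ and $\rho$ of order $\sqrt n$, it requires order $n^2$, whereas $\Theta\ge q^3B^2\rho^2$ is of order at least $n^4$. If $f(b)=0$, the right side of (5) grows linearly in $B$, whereas $\Theta\ge\rho^2B^4$.

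If $f(b)\ne0$, as with the softplus, the term $\phi^2$ is large. A constant regressor and a small step remove this obstacle.

**Theorem 2:**
Suppose $\mathbf 1$ is in the range of $X$, and let $\gamma>0$. There is $C=C(X,\theta_V,\gamma)$ with the following property. For any number of neurons, if $B\ge1$, $\max\{\rho,L,\|f(b)\|/B\}\le\gamma$ and

$$\theta\ge CB,$$

then (4) converges globally for every $0<\delta\le1/(CB)$.

Demonstration:
Both $1+LB$ and $\sqrt\kappa$ are at most a constant times $B$. Apply Lemma 4 with $\eta=1$. QED.

For unit output weights the condition reads $\theta\ge C\sqrt m$. We now show that this order is optimal and find the constant.

For the rest of this section, $X$, $Y$ and $\theta_V$ are fixed and $\mathbf 1$ is in the range of $X$. The neurons are identical: $\beta=\mathbf 1_m$, $b=0$ and $f_j=f$. Weights are called *symmetric* if no relabelling of the neurons changes them.

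Let $M$ be the projector onto the orthogonal complement of the range of $X$. Then $\hat\varepsilon=MY$ is the ordinary least squares (OLS) residual, and we put $J_0=\frac12\|\hat\varepsilon\|^2$. For $s>0$, any $p\ge1$, $a,g\in\mathbb R^p$ and $V\in\mathbb R^{d\times p}$, define

$$E_s(a,g,V)=\tfrac12\big\|\hat\varepsilon-MF\big(XV+f(0)\mathbf 1g'\big)a\big\|^2+\tfrac s2\|V\|^2,$$

$$\tau(s)=\sup\big\{(\|a\|^2+\|g\|^2)^{-1/2}:\ E_s(a,g,V)<J_0\big\},\qquad\sup\emptyset=0.$$

Thus $1/\tau(s)$ measures how large a one-hidden-layer network must be to beat OLS. The function $\tau$ is nonincreasing, and it is finite by Proposition 2 below. Its left limit $\tau(s-)$ therefore equals $\tau(s)$ for all but countably many $s$.

**Theorem 3:**
Let $\theta=\theta(m)$ with $\inf_m\theta>1$. The following hold for all large $m$, with $c>0$ independent of $m$.

a) Suppose $\liminf\theta/\sqrt m>0$ and $0<\delta\le c/\sqrt m$. From every start in which $U$ and $\mu$ each have equal columns, (4) converges geometrically to the same point. Its weights $(V^*,W^*)$ are a symmetric strict local minimizer of $J$, and its fitted values tend to those of OLS.

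b) If $\liminf\theta/\sqrt m>\tau(\theta_V-)$, then $(V^*,W^*)$ is the only global minimizer.

c) If $\limsup\theta/\sqrt m<\tau(\theta_V)$, there are at least $m$ global minimizers, and all symmetric weights have loss at least $\min J+c$.

Demonstration:
Here $B=\sqrt m$ and $e=\mathbf 1_m/B$. The symbols $C$ and $\lesssim$ involve constants independent of $m$. Let $\hat v$ be an OLS coefficient vector and put $J_m=J(\hat v\mathbf 1_m'/m,0)$. Then $J_0\le J_m\le J_0+C/m$.

1) *Symmetric weights are nearly linear.* For such weights, $V=v\mathbf 1_m'$ and $\mathbf 1_m'W=w\mathbf 1_m'$ with $|w|\le1/\theta$. So $U=u\mathbf 1_m'$, where $u=Xv+wf(u)$.

Suppose $J\le J_m$. Then the prediction $mu$ is bounded. Lemma 1(b) gives $\theta\|Mu\|\le\|Mu\|+L\|u\|^2$, and therefore $\|Mu\|\lesssim m^{-2}$. Consequently

$$J\ge J_0-C/m+\tfrac12\|(I-M)(Y-mu)\|^2+\tfrac{\theta_V}2\|V\|^2+\tfrac\theta2\|W\|^2.$$

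All symmetric weights thus have $J\ge J_0-C/m$. Those with $J\le J_m$ have fitted values tending to the OLS fit, and satisfy

$$\|V\|^2+\theta\|W\|^2\lesssim1/m.\tag{6}$$

2) *Part a).* Put $f_m(z)=Bf(z/B)$. If $U=ze'$ and $\mu=ye'$, then $F(U)=f_m(z)e'$ and $W=\Psi(f_m(z)'y)ee'$. So (4) preserves such states. On them it is the iteration of a one-neuron network with activation $f_m$ and output weight $B$. The loss of that network at $(v,w)$ is $J(ve',wee')$.

The slope of $f_m$ is $(L/B)$-Lipschitz, and $f_m(0)/B=f(0)$. Since $\theta\to\infty$, the one-neuron case of Lemma 4 applies for large $m$. The limit solves (3) and minimizes the one-neuron loss, so $J(V^*,W^*)\le J_m$. Step 1 applies to it, and Lemma 5 shows that it is a strict local minimizer.

3) *Part b).* Choose $s<\theta_V$ and $t>\tau(s)$ such that $\theta\ge tB$ for large $m$. Let $(V,W)$ be a global minimizer. Then $J\le J_m$, so $\|V\|\lesssim1$, and (1) gives $\|U\|\lesssim1$. Put

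$$a=(I-ee')W\mathbf 1_m,\qquad g=W'\mathbf 1_m,\qquad U^0=XV+f(0)\mathbf 1g'.$$

We have

$$\|a\|^2+\|g\|^2\le m\big(\|(I-ee')W\|^2+\|e'W\|^2\big)=m\|W\|^2\le t^{-2}.$$

By the definition of $\tau(s)$, it follows that $E_s(a,g,V)\ge J_0$.

Next we compare $J$ with $E_s$. Centring (1) and using Lemma 1(c) gives $\|\tilde F\|\le\|\tilde U\|\lesssim\|V\|$, and also $\|\tilde U^0\|\lesssim\|V\|$. From $U-U^0=(F(U)-F(0))W$ we get

$$\|U-U^0\|\lesssim\|W\|,\qquad\|M(U-U^0)\|\lesssim\|V\|\|W\|.$$

Lemma 1(b) yields $\|M(F(U)-F(U^0))\|\lesssim\|V\|\|W\|$. Applied to each column of $U^0$, it also yields $\|MF(U^0)\mathbf 1_m\|\le L\|XV\|^2$.

Now $MU\mathbf 1_m=MF(U)W\mathbf 1_m$, and $W\mathbf 1_m=a+(e'We)\mathbf 1_m$ has norm at most $1/t$. Therefore

$$\|MU\mathbf 1_m-MF(U^0)a\|\lesssim\|V\|\|W\|.$$

As the residual is bounded,

$$J_m\ge J\ge E_s(a,g,V)+\tfrac{\theta_V-s}2\|V\|^2+\tfrac\theta2\|W\|^2-C\|V\|\|W\|.$$

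Since $\theta\to\infty$, the two squares absorb the last term. So (6) holds, and Lemma 5 forces $(V,W)=(V^*,W^*)$.

4) *Part c).* Choose $t<\tau(\theta_V)$ such that $\theta\le tB$ for large $m$. Fix $(a,g,V^0)$ with $E_{\theta_V}(a,g,V^0)<J_0$ and $\|a\|^2+\|g\|^2<t^{-2}$. Pad these with zeros to width $m$. For a fixed vector $v$, take

$$W=(a\mathbf 1_m'+\mathbf 1_mg')/m,\qquad V=V^0+v\mathbf 1_m'/m.$$

Then $m\|W\|^2\to\|a\|^2+\|g\|^2$, so $W$ is feasible for large $m$ and $R(W)\to0$.

Since $\|W'\mathbf 1_m-g\|\lesssim1/B$, equation (1) gives $\|U-U^0\|\lesssim1/B$, where $U^0=XV^0+f(0)\mathbf 1g'$. In particular $F(U)\mathbf 1_m/m\to f(0)\mathbf 1$, and

$$U\mathbf 1_m\to X(V^0\mathbf 1_m+v)+F(U^0)a+f(0)(g'\mathbf 1_m)\mathbf 1.$$

The right side does not depend on $m$. Choose $v$ so that the limiting residual is orthogonal to the range of $X$. Then $J\to E_{\theta_V}(a,g,V^0)<J_0$. Together with step 1, this proves the gap $c$.

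The permutations of the neurons act on the set of minimizers. If that set had fewer than $m$ elements, the action would have a nontrivial kernel. For $m\ge5$ the kernel would contain the alternating group, which is transitive on ordered pairs of distinct neurons. Every minimizer would then be symmetric, contradicting the gap. QED.

Parts a) and c) together show that the failure of uniqueness goes beyond relabelling. Just below the threshold, the iteration started at zero still converges, but to a local minimum whose loss is too large by a constant.

The threshold can be bounded directly from the OLS residuals.

**Proposition 2:**
We have

$$\frac{|\ddot f(0)|}{s}\,\|X'\operatorname{diag}(\hat\varepsilon_i)X\|_2\ \le\ \tau(s)\ \le\ \frac Ls\,\|X'\operatorname{diag}(|\hat\varepsilon_i|)X\|_2,$$

where the lower bound assumes that $\ddot f(0)$ exists. Moreover, $\tau(s)>0$ whenever $f$ is real analytic and not affine, the rows of $X$ are distinct, and $\hat\varepsilon\ne0$.

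Demonstration:
Suppose $E_s(a,g,V)<J_0$, and let $v_j$ be the columns of $V$. Expand $f$ around $f(0)g_j$. The constant and linear terms are orthogonal to $\hat\varepsilon$, so

$$\tfrac s2\|V\|^2<\sum_ja_j\,\hat\varepsilon'f\big(Xv_j+f(0)g_j\mathbf 1\big)\le\tfrac L2\|a\|\,\|X'\operatorname{diag}(|\hat\varepsilon_i|)X\|_2\|V\|^2.$$

This proves the upper bound.

For the lower bound, let $v$ be a unit eigenvector of $X'\operatorname{diag}(\hat\varepsilon_i)X$ whose eigenvalue $\lambda_0$ has the largest modulus. With $p=1$ and $t\to0$,

$$E_s(a,0,tv)=J_0+\tfrac{t^2}2\big(s-a\ddot f(0)\lambda_0\big)+o(t^2).$$

So every $a$ with $a\ddot f(0)\lambda_0>s$ enters the supremum.

For positivity we use the differentiation argument of Leshno et al. (1993). Fix $\epsilon>0$ and suppose $z$ is orthogonal to $f(Xv)$ whenever $\|v\|<\epsilon$. Choose $x$ in the range of $X$ with distinct entries. Then $\sum_iz_if(h+tx_i)=0$ for small $h$ and $t$. Differentiating in $t$ gives $f^{(k)}(h)\sum_iz_ix_i^k=0$ for every $k$.

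The function $f$ has bounded slope and is not affine, so it is not a polynomial. All the sums therefore vanish, and $z=0$ by Vandermonde's determinant. Hence $Y=F(XV)a$ for some $V$ with $n$ columns of norm less than $\epsilon$. Then $E_s(a,0,V)\le sn\epsilon^2/2$, which is below $J_0$ for small $\epsilon$. QED.

## 3. Constrained RNNs and Feedforward networks

Restrict the columns of $V$ to a subspace with orthonormal basis $O$. Restrict $W$ to an affine space whose element $W_0$ of least norm satisfies $\|W_0\|<1/\theta$. Let $\mathcal P$ be the orthogonal projector onto the direction of this affine space. As in the derivation of Lemma 6 of Valdes (2024), the weights are recovered through

$$\Psi_0(G)=W_0+c_0\Psi(\mathcal PG),\qquad c_0=\sqrt{1-\theta^2\|W_0\|^2}.$$

**Corollary 1:**
Under (5), the constrained problem has unique optimal weights. Iteration (4), with $XO$ and $\Psi_0$ in place of $X$ and $\Psi$, converges globally for every $\delta\in(0,1]$.

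Demonstration:
Write $W=W_0+c_0W_1$ with $\mathcal PW_1=W_1$. Then $\mathcal P\nabla R(W)=\nabla R(W_1)$, so the first order condition for $W$ is $W=\Psi_0(F(U)'\mu)$. A minimizer exists and satisfies the first order conditions, as in Section 2.3.

The proof of Theorem 1 uses only that $\Psi$ is bounded by $1/\theta$ and is $(1/\theta)$-Lipschitz. Both facts hold for $\Psi_0$. Replacing $X$ by $XO$ does not increase $q$. QED.

Strictly triangular $W$ is a special case. It gives feedforward networks in which every layer may receive the regressors.

## 4. A simple application: regressing a parabola

Consider $y=x^2$ at $x=-3,0,3$, with a constant and $x$ as regressors. Take identical softplus neurons $f(u)=\log(1+\exp u)$, so that $L=\ddot f(0)=1/4$, and let $\theta_V=1$. The OLS residual is $(3,-6,3)'$, and

$$X'\operatorname{diag}(\hat\varepsilon_i)X=\begin{pmatrix}0&0\\0&54\end{pmatrix},\qquad X'\operatorname{diag}(|\hat\varepsilon_i|)X=\begin{pmatrix}12&0\\0&54\end{pmatrix}.$$

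The two bounds of Proposition 2 coincide, so $\tau(s)=27/(2s)$. By Theorem 3, uniqueness sets in at

$$\theta_W=(13.5+o(1))\sqrt m.$$

Here $q=18$ and $\rho^2=162$, so the earlier condition requires $\theta_W>52650\,m^2$.

## 5. Conclusions

With a constant regressor and unit output weights, regularization of order $\sqrt m$ suffices for Optimal Contraction, and in general no smaller order does. For identical neurons, the constant is determined by the smallest one-hidden-layer network that beats linear regression. Above the threshold, the fitted values approach those of OLS. Width therefore makes global uniqueness harder to obtain, in contrast with the suggestion in Valdes (2024) that more neurons loosen the conditions.

The exact constant is asymptotic and concerns global minimizers. We have not treated $\theta_W/\sqrt m\to\tau(\theta_V)$, nor the interval left open where $\tau$ jumps. For convergence from every starting point, we have determined the order but not the best constant.

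## References

Ahmad Ali, A., Deckelnick, K., & Hinze, M. (2015). Global minima for semilinear optimal control problems. arXiv:1503.07086.

Bai, S., Kolter, J. Z., & Koltun, V. (2019). Deep equilibrium models. *Advances in Neural Information Processing Systems, 32*.

Biehl, M., Schlösser, E., & Ahr, M. (1998). Phase transitions in soft-committee machines. arXiv:cond-mat/9805182.

Borisevich, A. (2026). Certified inference and training for deep equilibrium networks: A continuation framework with polynomial complexity guarantees. arXiv:2609.16485.

El Ghaoui, L., Gu, F., Travacca, B., Askari, A., & Tsai, A. Y. (2019). Implicit deep learning. arXiv:1908.06315.

Eshima, H., & Yamada, M. (2026). Effects of width-dependent model hyperparameters and $\ell_2$-regularization on the loss landscape of two-layer ReLU networks. arXiv:2607.16720.

Gao, T., Liu, H., Liu, J., Rajan, H., & Gao, H. (2021). A global convergence theory for deep ReLU implicit networks via over-parameterization. arXiv:2110.05645.

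Gautier, A., Nguyen, Q., & Hein, M. (2016). Globally optimal training of generalized polynomial neural networks with nonlinear spectral methods. arXiv:1610.09300.

Gokhale, A., Proskurnikov, A. V., Kawano, Y., & Bullo, F. (2026). Contracting neural networks: Sharp LMI conditions with applications to integral control and deep learning. arXiv:2604.00119.

Kawaguchi, K. (2021). On the theory of implicit deep learning: Global convergence with implicit layers. arXiv:2102.07346.

Leshno, M., Lin, V. Y., Pinkus, A., & Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks, 6*, 861–867.

Ling, Z., Xie, X., Wang, Q., Zhang, Z., & Lin, Z. (2022). Global convergence of over-parameterized deep equilibrium models. arXiv:2205.13814.

Smith, K. D., & Bullo, F. (2022). Contractivity of the method of successive approximations for optimal control. arXiv:2209.10046.

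Valdes, G. (2024). Calibrating neural networks' parameters through optimal contraction in a prediction problem. arXiv:2406.10703.

Ziyin, L., & Ueda, M. (2022). Exact phase transitions in deep learning. arXiv:2205.12510.

## Appendix A. Lemmas

### A.1 Lemma 1

For any matrix $A$ with $n$ columns:

(a) $\|A(\dot F(U)\circ H)\|\le\|AH\|+\min\{1,L\|\tilde U\|_{\max}\}\,\|A\|_2\|H\|$.

(b) $\|A(F(U_1)-F(U_2))\|\le\|A(U_1-U_2)\|+L\max_{i=1,2}\|\tilde U_i\|_{\max}\,\|A\|_2\|U_1-U_2\|$.

(c) The centred part of $F=F(U)$ satisfies $\|\tilde F\|\le\|\tilde U\|$.

Demonstration:
Write

$$\dot F(U)\circ H=H\operatorname{diag}(\dot f_j(\bar U_j))+\big(\dot F(U)-\dot F(\mathbf 1\bar U')\big)\circ H.$$

The diagonal matrix has operator norm at most one. The entries of the bracket are at most $\min\{1,L\|\tilde U\|_{\max}\}$ in modulus. This proves (a).

Integrating (a) along the segment from $U_2$ to $U_1$ proves (b). For (c), the mean is the closest constant to each column, so $\|\tilde F\|\le\|F(U)-F(\mathbf 1\bar U')\|\le\|\tilde U\|$. QED.

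### A.2 Lemma 2

Replace $U,\mu,\beta,b,Q,f_j$ by $BU,\ \mu/B,\ e=\beta/B,\ Bb,\ B^2Q,\ Bf_j(\cdot/B)$. This leaves $r$, $W$ and the form of (4) unchanged. In the new units, $1+\|Q\|_2=\kappa$, $\|F(\mathbf 1b')\|=\phi$, and the slopes are $\ell$-Lipschitz.

Define the following affine functions of the state:

$$Z=U-\mathbf 1b',\qquad T=Q\mu,\qquad P=Z-T,\qquad N=\mu-(r-Ze)e'.$$

Put $S=(I+Q)^{-1}$, $\Pi=I-ee'$ and $\mathcal S(H)=H\Pi+SHee'$. Then $P^+=FW$, $N^+=\dot F\circ(\mu W')$, and

$$\begin{gathered}\mu=S(r-Pe)e'+\mathcal S(N),\qquad T=(I-S)(r-Pe)e'+\mathcal S(QN),\\Z=(I-S)re'+\mathcal S(QN+P).\end{gathered}\tag{A1}$$

Consequently,

$$\|\mu\|\le\rho+\|N\|+\|SP\|,\quad\|T\|\le\rho+\|QN\|+\|Pe\|,\quad\|Z\|\le\rho+\|QN\|+\|P\|.\tag{A2}$$

The same bounds, without $\rho$, hold for differences of two states. Furthermore,

$$\begin{gathered}\|N^+\|\le\|W\|\|\mu\|,\qquad\|P^+\|\le\|W\|(\phi+\|Z\|),\qquad\|\tilde P^+\|\le\|W\|\|\tilde Z\|,\\\|QN^+\|\le\|W\|\big(\|T\|+\kappa\ell\|\tilde Z\|\|\mu\|\big).\end{gathered}\tag{A3}$$

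If $\Delta$ denotes the difference from a second state, marked $*$, then

$$\begin{aligned}\Delta P^+&=\Delta F\,W^*+F\,\Delta W,\\\|\Delta N^+\|&\le\ell\|\mu^*\|\|W^*\|\|\Delta Z\|+\|\Delta(\mu W')\|,\\\|Q\Delta N^+\|&\le(\kappa-1)\ell\|\mu^*\|\|W^*\|\|\Delta Z\|+\|\Delta(TW')\|+\kappa\min\{1,\ell\|\tilde Z\|\}\|\Delta(\mu W')\|.\end{aligned}\tag{A4}$$

Demonstration:
The rescaling and the formulas for $P^+$ and $N^+$ follow by substitution. The definitions give $\mu\Pi=N\Pi$ and $(I+Q)\mu e=r+Ne-Pe$. With $QS=I-S$, this proves (A1). The maps $S$, $I-S$ and $\mathcal S$ have norm at most one, which proves (A2).

The first line of (A3) follows from $0\le\dot f_j\le1$ and Lemma 1(c). The second is Lemma 1(a) with $A=Q$. For (A4), write

$$\Delta N^+=\Delta\dot F\circ(\mu^*W^{*\prime})+\dot F\circ\Delta(\mu W')$$

and apply Lemma 1(a) to the last term. QED.

### A.3 Lemma 3

Suppose $x_{k+1}=(1-\delta)x_k+\delta(y_k-K_kx_k)$, with scalars $K_k\ge0$ such that $\delta(1+K_k)\le1$. For a horizon $j$, put $[x]=\max_{0\le k\le j}(1-\delta/2)^{-k}\|x_k\|$. Then

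$$\|x\|_{\lim}\le\Big\|\frac y{1+K}\Big\|_{\lim},\qquad[x]\le\|x_0\|+2\Big[\frac y{1+K}\Big].$$

With $K=0$ and $y=x^+$, this applies to every affine function $x$ of the state in (4).

Demonstration:
With $\delta_k=\delta(1+K_k)\in[\delta,1]$, the recursion reads

$$x_{k+1}=(1-\delta_k)x_k+\delta_k\frac{y_k}{1+K_k}.$$

If $A>\|y/(1+K)\|_{\lim}$, the positive part of $\|x_k\|-A$ eventually shrinks by a factor $1-\delta$ or better at each step. This proves the first bound.

Now let $A$ be the right side of the second bound. The claim $\|x_k\|\le A(1-\delta/2)^k$ for $k\le j$ follows by induction, since $1-\delta_k+\delta_k/2\le1-\delta/2$. QED.

### A.4 Lemma 4

Suppose $\mathbf 1$ is in the range of $X$, and let $\gamma,\eta>0$. There is $C_0=C_0(X,\theta_V,\gamma,\eta)$ such that (4) converges globally whenever

$$B\ge1,\qquad\max\{\rho,L,\|f(b)\|/B\}\le\gamma,\qquad\theta\ge\max\{\eta B,\ C_0(1+LB)\},\qquad0<\delta\le\frac1{C_0B},$$

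and either $\theta\ge8\sqrt\kappa$ or $m=1$.

Demonstration:
We use the units of Lemma 2. Constants in $C$, $\lesssim$ and $\asymp$ depend only on $X,\theta_V,\gamma,\eta$, and $C_0$ is chosen large compared with them. Put $\lambda=1+LB$, $\sigma=\mathbf 1'S\mathbf 1$ and, in the new units, $\Gamma=1+\|f(b)\|$. The nonzero eigenvalues of $Q$ are of order $B^2$, so

$$\phi\lesssim\Gamma\lesssim B^2,\qquad\sigma\asymp B^{-2},\qquad\ell\le\lambda B^{-2},\qquad\kappa\ell\lesssim\lambda\lesssim B\lesssim\theta.$$

For any $G$, and any $H$ with columns in the range of $X$,

$$\|SH\|\lesssim B^{-2}\|H\|,\qquad\|H'G\|\lesssim B^{-2}\|H\|\|QG\|.\tag{A5}$$

The large quantity $\Gamma$ will be controlled by showing that it acts as negative feedback on one scalar.

1) *Rough bounds.* By (A2), $\|Z\|\le\rho+\kappa_0\|N\|+\|P\|$ with $\kappa_0=\kappa$. If $m=1$, then $\Pi=0$, and (A1) lets us take $\kappa_0=1$. In either case $\theta\ge8\sqrt{\kappa_0}$. Step 1 of Theorem 1, with $\kappa_0$ in place of $\kappa$, shows that the iterates are bounded.

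By (A5), $\|SP^+\|\le(C+\|Z\|)/\theta$. Lemmas 2 and 3 then give

$$\|\mu\|_{\lim}\le C+\frac{\|\mu\|_{\lim}+\|Z\|_{\lim}}\theta,\qquad\|Z\|_{\lim}\le CB+\frac{\kappa_0\|\mu\|_{\lim}+\|Z\|_{\lim}}\theta.$$

Since $\kappa_0/\theta^2\le1/64$, it follows that $\|\mu\|_{\lim},\|N\|_{\lim}\lesssim1$ and $\|Z\|_{\lim},\|P\|_{\lim},\|T\|_{\lim}\lesssim B$.

2) *Centred parts.* By (A5), the centred part of $\mathcal S(\mathbf 1\bar P')$ has norm at most $CB^{-2}\|P\|$. So (A1) and (A3) give

$$\|\tilde Z\|_{\lim}\le C+\|QN\|_{\lim}+\frac{\|\tilde Z\|_{\lim}}\theta,\qquad\|QN\|_{\lim}\lesssim1+\frac\lambda\theta\|\tilde Z\|_{\lim}.$$

As $\lambda/\theta\le1/C_0$, we obtain $\|\tilde Z\|_{\lim},\|QN\|_{\lim}\lesssim1$ and $\|\tilde P\|_{\lim}\lesssim1/\theta$.

By (A2) and (A3), $\|Z\|_{\lim}\lesssim1+\Gamma/\theta$. Since $\|\bar F-f(b)\|\le\|Z\|$, we eventually have $1+\|\bar F\|\asymp\Gamma$.

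Apply Lemma 1(b) with $A=\tilde G'$, $U_1=U$ and $U_2=\mathbf 1\bar U'$. Then split $\tilde Z=\tilde T+\tilde P$ and use (A5) for $\tilde T$. For all large $k$ and all $G$, this gives

$$\|\tilde F'G\|\lesssim B^{-2}\|QG\|+(\|\tilde P\|+\ell)\|G\|.\tag{A6}$$

In particular, $\|\tilde F'\mu\|_{\lim}\lesssim1/B$.

3) *The feedback.* Let $\xi=\mathbf 1'\mu e$. By (A1),

$$\xi=\mathbf 1'S(r+Ne-\tilde Pe)-\sigma\bar P'e,\qquad F'\mu=\xi\bar Fe'+\bar F\mathbf 1'N\Pi+\tilde F'\mu.\tag{A7}$$

We have $\bar P^+=W'\bar F$ and $W=\chi F'\mu$, where $\chi=\theta^{-1}(1+\|F'\mu\|^2)^{-1/2}$. Hence $\xi^+=y-K\xi$, with

$$K=\sigma\chi\|\bar F\|^2,\qquad y=\mathbf 1'S(r+N^+e-\tilde P^+e)-\sigma\chi\bar F'\tilde F'\mu e.$$

Eventually $0\le K\lesssim B$ and $|y|\lesssim B^{-2}$. The bound on $\delta$ lets us apply Lemma 3, which gives $\|\xi\|_{\lim}\lesssim B^{-2}$.

By (A5) and (A7), $\|F'\mu\|_{\lim}\lesssim1$. So eventually $\chi\asymp1/\theta$ and

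$$1+K\gtrsim\max\{1,\ \Gamma^2/(B^2\theta)\}.\tag{A8}$$

A second use of Lemma 3 gives $\|\xi\|_{\lim}\lesssim\theta/\Gamma^2$.

The first identity in (A7), with $\|\xi\|_{\lim}\lesssim B^{-2}$, shows that $\|Pe\|_{\lim}\lesssim1$. Thus $\|T\|_{\lim}\lesssim1$ by (A2), and $\|QN\|_{\lim}\lesssim\lambda\|W\|_{\lim}$ by (A3). The second identity in (A7) now gives

$$\theta\|W\|_{\lim}\le\|F'\mu\|_{\lim}\lesssim\theta/\Gamma+\lambda\|W\|_{\lim}+1/B.$$

Since $1/B\lesssim\theta/\Gamma$, we conclude that $\|W\|_{\lim}\lesssim1/\Gamma$.

Put $\omega=1/(\theta+\Gamma)$. For all large $k$, and also at every fixed point, we have shown

$$\|\mu\|,\|T\|,\|\tilde Z\|,\|F'\mu\|\lesssim1,\qquad\|W\|,\|\tilde P\|\lesssim\omega,\qquad1+\|\bar F\|\asymp\Gamma.\tag{A9}$$

4) *Convergence.* Discard finitely many iterates so that (A9) holds throughout. Let $\Delta$ denote the difference from a fixed point, marked $*$, and put $D=\|\Delta N\|+\|Q\Delta N\|+\|\Delta P\|$. With $h=\omega D+\|\Delta W\|$, (A4) and (A9) give

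$$\|\Delta N^+\|,\|\Delta\tilde P^+\|\lesssim h,\qquad\|Q\Delta N^+\|\lesssim\lambda h,\qquad\|\Delta P^+\|\lesssim\Gamma h.$$

Use the brackets of Lemma 3. Write $A_1\preceq A_2$ if $A_1\le CA_2+C'$, where $C'$ may depend on everything except the horizon $j$. Lemma 3 gives $[D]\preceq(\lambda+\Gamma)[h]$ in its crude form. More precisely, the first line of (A4) gives $\|\Delta P^+\|\lesssim\omega D+\Gamma\|\Delta W\|$, so

$$[D]\preceq\lambda\omega[D]+(\lambda+\Gamma)[\Delta W].$$

As $\lambda\omega\le1/C_0$, the first term is absorbed. Since $(\omega+B^{-2})(\lambda+\Gamma)\lesssim1$, we get

$$(\omega+B^{-2})[D],\ [h],\ [\Delta\tilde P]\preceq[\Delta W],\qquad\ell[D],\ [Q\Delta N]\preceq\lambda[\Delta W].\tag{A10}$$

Next, $\Delta(F'\mu)=\Delta\xi\,\bar Fe'+\Xi$, where

$$\Xi=\bar F\mathbf 1'\Delta N\,\Pi+\tilde F'\Delta\mu+\Delta F'\mu^*.$$

We bound the three terms in turn.

- The first is at most $C\|Q\Delta N\|$, by (A5).
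- The second is at most $C(B^{-2}+\omega+\ell)D$, by (A6).
- The third is at most $C(B^{-2}+\ell)D+C\|\Delta\tilde P\|$. This follows from Lemma 1(b) and (A5), because $\Delta Z-\Delta\tilde P$ has columns in the range of $X$.

By (A10), $[\Xi]\preceq\lambda[\Delta W]$.

Averaging the derivative of $\Psi$ along a segment gives $\Delta W=\mathcal H(\Delta\xi\,\bar Fe'+\Xi)$. The operator $\mathcal H$ is symmetric, and its eigenvalues are of order $1/\theta$ by (A9). Taking differences in (A7) gives $\Delta\xi^+=y-K\Delta\xi$, now with

$$K=\sigma\langle\bar Fe',\mathcal H(\bar Fe')\rangle,\qquad y=\mathbf 1'S(\Delta N^+-\Delta\tilde P^+)e-\sigma\Delta\bar F'W^*e-\sigma\langle\bar Fe',\mathcal H(\Xi)\rangle.$$

This $K$ satisfies $0\le K\lesssim B$ and (A8), while $|y|\lesssim B^{-2}(h+\Gamma\|\Xi\|/\theta)$. Lemma 3 gives $[\Delta\xi]\preceq B^{-2}[h]+[\Xi]/\Gamma$. Therefore

$$\theta[\Delta W]\lesssim\Gamma[\Delta\xi]+[\Xi]\preceq\lambda[\Delta W].$$

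Since $\theta\ge C_0\lambda$, the quantity $[\Delta W]$ is bounded independently of $j$. By (A10), so is $[D]$. Every sequence thus converges to the chosen fixed point at the stated rate, and that point is unique. QED.

### A.5 Lemma 5

In the setting of Theorem 3, suppose $\theta\gtrsim B=\sqrt m$. Let $(V^*,W^*)=(ve',wee')$ be a stationary point with bounded loss that satisfies (6). Fix any $A>0$. There is $c>0$ such that, for large $m$, all feasible weights with $\|V\|^2+\theta\|W\|^2\le A/m$ satisfy

$$J(V,W)-J(V^*,W^*)\ge c\,\mathcal E^2,\qquad\text{where }\ \mathcal E^2=\|V-V^*\|^2+\theta\|W-W^*\|^2.$$

Demonstration:
We work in the original units. Let $\mu$ be the multiplier at the starred point, and let $\Delta$ denote differences from that point. By (1),

$$\Delta U=X\Delta V+F^*\Delta W+\Delta F\,W^*+\Delta F\,\Delta W.$$

Expand the squares in $J$, use the strong convexity of $R$, and insert the first order conditions. This gives

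$$\Delta J\ge\tfrac{\theta_V}2\|\Delta V\|^2+\tfrac\theta2\|\Delta W\|^2-\langle\mu,\Delta F\,\Delta W\rangle-\langle\mu W^{*\prime},\Delta F-\dot F^*\circ\Delta U\rangle.\tag{A11}$$

Since $\theta\to\infty$, it suffices to show that both inner products are $O(\mathcal E^2/\sqrt\theta)$.

At both points, (1) and Lemma 1(c) give

$$\|U\|\lesssim1,\qquad\|F\|\lesssim B,\qquad\|\tilde F\|\le\|\tilde U\|\lesssim1/B,\qquad\|W\|\lesssim1/(B\sqrt\theta).$$

By (3), $\|\mu\|\lesssim B$. Also $\|X'\mu\|=\theta_V\|V^*\|\lesssim1/B$. As $\mathbf 1$ is in the range of $X$, the same bound holds for $\|\mathbf 1'\mu\|$ and $\|\tilde X'\mu\|$. The matrices $\tilde U^*$ and $\mu W^{*\prime}$ have equal columns, so

$$\|\tilde U^*\|_{\max}\lesssim B^{-2},\qquad\|\mu W^{*\prime}\|_{\max}\lesssim1/(B\sqrt\theta).$$

We have $\|\Delta U\|\lesssim\|\Delta V\|+B\|\Delta W\|\lesssim\sqrt B\,\mathcal E$. The last inner product in (A11) is therefore at most

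$$\tfrac L2\|\mu W^{*\prime}\|_{\max}\|\Delta U\|^2\lesssim\mathcal E^2/\sqrt\theta.$$

For the other one, write $\Delta\tilde U=\tilde X\Delta V+H$ with $H=\tilde F\Delta W+\Delta\tilde F\,W^*$. The bounds above give $\|H\|\lesssim\mathcal E/B$. Hence $\|\Delta\tilde U\|\lesssim\mathcal E$ and $\|\mu'\Delta\tilde U\|\lesssim\mathcal E$.

Pass from $U^*$ to $U$ through the intermediate point $U^*+\mathbf 1\Delta\bar U'$, whose centred part is $\tilde U^*$. Two uses of Lemma 1(b) give

$$\|\mu'\Delta F\|\lesssim\big(\|\mu'\mathbf 1\|+B^{-2}\|\mu\|\big)\|\Delta U\|+\|\mu'\Delta\tilde U\|+B^{-1}\|\mu\|\|\Delta\tilde U\|\lesssim\mathcal E.$$

Thus $|\langle\mu,\Delta F\,\Delta W\rangle|\lesssim\mathcal E\|\Delta W\|\le\mathcal E^2/\sqrt\theta$. QED.

### A.6 Lemma 6

If $m\ge2$, $L\le1$ and $\theta\ge648\,\Theta$, then (5) holds.

Demonstration:
For $m\ge2$, the condition number in $\Theta$ equals $\kappa$. Put $A=\kappa(1+B^2+q)/(B^2q)$. Then

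$$A\ge\max\{\sqrt\kappa,\ B^2,\ q,\ \kappa/B^2,\ \kappa/q\},\qquad\Theta\ge A\big(1+B^2\rho^2+(qB\rho+\phi/B)^2\big).$$

So each of $\sqrt\kappa$, $\phi^2$, $\kappa\rho^2$, $\kappa\rho\phi$, $\kappa\ell\rho$ and $\kappa\ell\phi/\theta$ is at most $\Theta$. It follows that $\kappa\ell\rho_1\le2\Theta$ and $\psi^2\le(\rho+2\phi)^2\le9\Theta$.

If $\phi/\theta\le\rho$, then $\kappa\rho_1\psi\le2\kappa\rho(\phi+2\rho)\le6\Theta$. Otherwise, $\kappa\ell\rho_1^2\psi\le2\Theta\cdot6\phi^2/\theta\le6\Theta$. The right side of (5) is therefore at most $(8+16+432+192)\Theta=648\,\Theta$. QED.
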